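# The Risk Curve of the Rényi Gaussian Process: A Looser Bound Provably Generalizes Better

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rényi Gaussian process (GP) is trained on a lower bound whose order $\alpha$ interpolates between the exact marginal likelihood ($\alpha=0$) and the sparse variational bound ($\alpha=1$). Its test error has been observed to be U-shaped in $\alpha$. We determine this curve up to logarithms for Matérn kernels and sparse kernel expansions, with the amplitude, noise variance and inducing points all learned from the bound. An explicit intermediate order is polynomially better than both endpoints. It also beats the exact posterior mean of every GP prior, and such a gain is possible precisely when the smoothness of the kernel is below the input dimension. Gains persist on infinite-dimensional classes. With a growing number of inducing points they extend to the ordinary variational GP, which we show to be minimax optimal, up to a logarithm, on a piecewise smooth class where no exact GP is.

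## 1. Introduction

GP regression is usually trained by maximizing either the marginal likelihood or the variational lower bound of Titsias (2009). The second objective is treated as a cheap substitute for the first. Accordingly, its theory asks how many inducing points are needed to do *as well as* exact inference (Burt et al., 2019; Nieman et al., 2022).

Yue and Al Kontar (2019) argued that a looser bound can do *better*. They connected the two objectives by a family $\mathcal L_\alpha$ based on the Rényi divergence and found the smallest test error at intermediate $\alpha$. Their convergence theorems concern the divergence from the exact posterior. Since this divergence vanishes at $\alpha=0$, it cannot explain the finding. They left open a generalization bound and a rule for choosing $\alpha$.

We provide both. Take $N$ observations in dimension $D$, a Matérn kernel of smoothness $\nu<D$, and a fixed number $M$ of inducing points. Put $\rho=1+2\nu/D$. The worst-case risk over $M$-term kernel expansions is at most, up to logarithms,

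$$
\frac{d+T+d^{2-\rho}T^{1/\rho}}{N},\qquad T\asymp\min\Big\{\frac1{1-\alpha},\sqrt N\Big\},\qquad d=\Big(\frac N{T^2}\Big)^{\frac1{\rho+1}}.
$$

On the torus we prove a matching lower bound, for every $\alpha\in[0,1]$ and every sufficiently large fixed $M$. For the exponential kernel in one dimension, the risk is $N^{-2/3}$ at $\alpha=0$ and $N^{-1/2}$ at $\alpha=1$, but $N^{-4/5}$ at $1-\alpha=N^{-1/5}$. No exact GP does better than $N^{-3/4}$.

The model is unchanged throughout. The inducing points are variational parameters, chosen to bring the approximation closer to a posterior that it then outperforms. The reason is that $\mathcal L_\alpha$ shrinks the function less on the span of the inducing points, which turns them into learned features. Moving one to where the data need it has a price of about $T$. Exact inference gains nothing from the move, and the variational bound charges too much for it.

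Sec. 2 fixes notation and Sec. 3 defines the estimator. Sec. 4 gives the results with proof outlines, Sec. 5 discusses earlier work, and Sec. 6 concludes. Complete proofs are in the appendix.

## 2. Background

### 2.1 Notation

We observe $y_i=f(x_i)+\epsilon_i$ for $i\le N$. The inputs are i.i.d. from a law $P$ on $\mathcal X$, which is the cube $[0,1]^D$ or the torus $\mathbb T^D$. The density of $P$ is bounded above and below. The noise is i.i.d. Gaussian and independent of the inputs. Its variance is unknown to the estimator, and we normalize it to one.

The kernel $k$ is fixed. Its reproducing kernel Hilbert space $\mathcal H$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, is the Sobolev space $W^{\nu+D/2}(\mathcal X)$ with an equivalent norm, where $\nu>0$. On the torus we take $k$ stationary, with Fourier coefficients $\asymp(1+|\omega|)^{-D\rho}$. Write $k_z=k(\cdot,z)$, $h_X=(h(x_i))_i$, and

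$$
\|h\|_P^2=\int h^2dP,\qquad \langle g,h\rangle_X=g_X^\top h_X,\qquad \|h\|_{(s)}^2=\|h\|_X^2+s\|h\|^2 .
$$

The Euclidean norm is $|\cdot|$. The risk is $\mathcal R(\hat g,f)=\mathbb E\|\hat g-f\|_P^2$. For a large fixed $B$, define

$$
\mathcal F=\Big\{f=\int k_z\,d\mu(z):\ \|\mu\|_{TV}\le B,\ \|f\|_P\ge 1/B\Big\}.
$$

Let $\mathcal F_M$ be the subclass in which $\mu$ has at most $M$ atoms and no other mass. We take $B\geq2$ large enough that $\|f\|_P\ge2/B$ whenever $\mu$ is a probability measure on the torus or a point mass of weight one. For the exponential kernel on $[0,1]$, the functions $\int k_z\,d\mu$ are exactly those whose derivative has bounded variation.

### 2.2 Review on Sobolev Kernels

We use four standard facts.

- **(K1)** $\|h\|_\infty^2\le Ct^{-1/\rho}(\|h\|_P^2+t\|h\|^2)$ for all $t>0$ (Gagliardo–Nirenberg).
- **(K2)** The integral operator $\mathcal K$ of $k$ on $L^2(P)$ has eigenvalues $\kappa_j\asymp j^{-\rho}$ (Edmunds and Triebel, 1996).
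- **(K3)** If $h$ vanishes on a set that comes within $\delta$ of every point of $\mathcal X$, then $\|h\|_P^2\le C\delta^{D\rho}\|h\|^2$ (Narcowich et al., 2005; Arcangéli et al., 2007).
- **(K4)** A rescaled smooth bump $\varphi$ of radius $\delta$, equal to one at its center, has $\|\varphi\|_{W^s}^2\le C\delta^{D-2s}$. In particular $\|\varphi\|^2\le C\delta^{-2\nu}$.

## 3. The Rényi Gaussian Process

### 3.1 The Variational Rényi Lower Bound

Inducing points come from a regular grid $\mathcal C\ni0$ of polynomial size. The grid is fine enough that each $k_x$ is within $N^{-2}$ in $\mathcal H$ of some $k_z$, $z\in\mathcal C$. Replacing $x$ by this $z$ is called rounding.

For $Z\subset\mathcal C$, let $\pi_Z$ be the orthogonal projection of $\mathcal H$ onto $V_Z=\mathrm{span}\{k_z:z\in Z\}$, and let $\pi_Z^\perp=I-\pi_Z$. Let $K$, $Q$ and $R=K-Q$ be the Gram matrices of the $k_{x_i}$, the $\pi_Zk_{x_i}$ and the $\pi_Z^\perp k_{x_i}$.

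Put $b=1-\alpha$. For the prior kernel $vk$ and noise parameter $\sigma^2$, the bound of Yue and Al Kontar is

$$
\mathcal L_\alpha=\log\mathcal N\big(y\mid0,\sigma^2I+v(Q+bR)\big)-\frac{\alpha}{2b}\log\det\Big(I+\frac{bv}{\sigma^2}R\Big).
$$

Formulas at $b=0$ are read as limits, which recovers the bound of Titsias.

We maximize $\mathcal L_\alpha$ jointly over $\sigma^2>0$, $\tau=v/\sigma^2\in[0,1]$, and $|Z|\le M$. Any other fixed cap on $\tau$ can be absorbed into $k$. Define

$$
\lambda=1/\tau,\quad G=\tau(Q+bR),\quad A=(I+G)^{-1},\quad H=I-A,\quad F=y^\top Ay,
$$

$$
\Gamma_0=b^{-1}\log\det(I+b\tau R),\qquad \Gamma=\log\det(I+G)+\alpha\Gamma_0 .
$$

After optimizing $\sigma^2$, training is equivalent to minimizing

$$
J(\tau,Z)=N\log(F/|\epsilon|^2)+\Gamma .
$$

The normalization by $|\epsilon|^2$ only adds a constant. Since $Q$ has rank at most $M$,

$$
\Gamma_0\le\Gamma\le\Gamma_0+CM\log N. \tag{1}
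$$

### 3.2 Prediction

We predict with the posterior mean for the covariance that appears in the bound:

$$
\hat g=\tau(\pi_Z+b\pi_Z^\perp)\xi,\qquad \xi=\sum_ie_ik_{x_i},\qquad e=Ay=y-\hat g_X .
$$

This is the exact GP mean at $\alpha=0$ and the sparse variational mean at $\alpha=1$. Yue and Al Kontar's prediction formula keeps only the component $\pi_Z\hat g$. We keep both, which requires no further linear solve and is needed for our results at intermediate $\alpha$.

By the usual ridge regression identity, $\hat g$ attains the minimum in

$$
F=\min_{g\in\mathcal H}\Big\{|y-g_X|^2+\lambda\|\pi_Zg\|^2+\frac\lambda b\|\pi_Z^\perp g\|^2\Big\}. \tag{2}
$$

We write $\hat g_\alpha$ for the predictor at any maximizer of $\mathcal L_\alpha$.

## 4. Theoretical Properties

The rates involve three quantities:

$$
d=\max\{M,(Nb^2)^{1/(\rho+1)}\},\qquad T=(N/d^{\rho+1})^{1/2},\qquad S=d^{2-\rho}T^{1/\rho}.
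$$

Here $d$ measures the degrees of freedom, $T$ the price of an inducing point, and $S$ the shrinkage bias. For fixed $M$ we have $T\asymp\min\{1/b,\sqrt N\}$.

### 4.1 A Data-dependent Upper Bound

Define

$$
\mathcal E(\tau,Z)=F-|\epsilon|^2-\lambda\|f\|^2,\qquad U(h)=\epsilon^\top h_X-\lambda\langle f,h\rangle .
$$

**Lemma 1.** *For $f\in\mathcal F$, $\tau>0$ and any $Z$, the error $h=\hat g-f$ satisfies*

$$
\text{(a)}\ \ \|h\|_{(\lambda)}^2\le2U(h)+\mathcal E,\qquad\qquad\text{(b)}\ \ \|h\|_{(\lambda)}^2\le U(h)+B\|\pi_Z^\perp\xi\|_\infty .
$$

*Proof.* By (2), $F\ge|\epsilon-h_X|^2+\lambda\|f+h\|^2$, which is (a). For (b), we have $\xi=\lambda\hat g+\alpha\pi_Z^\perp\xi$ and $e=\epsilon-h_X$. Therefore

$$
(\epsilon-h_X)^\top h_X=\langle\xi,h\rangle=\lambda\langle f+h,h\rangle+\alpha\langle\pi_Z^\perp\xi,\hat g-f\rangle .
$$

Now use $\langle\pi_Z^\perp\xi,\hat g\rangle\ge0$ and $|\langle\pi_Z^\perp\xi,f\rangle|\le B\|\pi_Z^\perp\xi\|_\infty$. ∎

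### 4.2 Rate of Convergence

Our benchmark is the best that an exact GP can do. The argument is the classical one for linear estimators (see Sec. 5).

**Proposition 2.** *Let $\tilde g$ be affine in $y$, with coefficients depending on the inputs. Then $\sup_{f\in\mathcal F_1}\mathcal R(\tilde g,f)\ge cN^{-1+1/(2\rho)}$. In particular, this holds for the posterior mean of any GP prior.*

*Proof.* Draw $f=\pm k_z$ with a random sign and $z\sim P$. In the eigenbasis $(\phi_j)$ of $\mathcal K$, its coordinates are centered and uncorrelated, with variances $\kappa_j^2$. The average risk of an affine estimator depends only on these moments. It is therefore at least the Bayes risk under the Gaussian prior with the same moments.

Even when all other coordinates are revealed, coordinate $j$ has posterior variance $(\kappa_j^{-2}+\|\phi_j\|_X^2)^{-1}$. Jensen's inequality and (K2) give the lower bound $\sum_j(\kappa_j^{-2}+N)^{-1}\ge cN^{-1+1/(2\rho)}$. ∎

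For uniform inputs on the torus, translation invariance gives this bound at the single function $k_0$ for every centered stationary prior. Hyperparameters chosen with knowledge of $f$ therefore do not help.

**Theorem 3 (the risk curve).** *Fix $M$. For large $N$, the following hold uniformly in $\alpha\in[0,1]$.*

*(i) For every $\nu>0$,*

$$
\sup_{f\in\mathcal F_M}\mathcal R(\hat g_\alpha,f)\le C\,\frac{d+T\log N+S}{N}.
$$

*(ii) On the torus there is $M_0=M_0(k,P)$ such that, if $M\ge M_0$ and $\nu<D$,*

$$
\sup_{f\in\mathcal F_M}\mathcal R(\hat g_\alpha,f)\ge c\,\frac{d+T+S}{N\log^CN}.
$$

*(iii) On the torus, if $M\ge M_0$ and $\nu\ge D$, the supremum is at least $cN^{-1+1/(2\rho)}/\log^CN$.*

*Proof outline.* We first show that the learned $\lambda$ has order $dT$. At such a $\lambda$, replacing all the inducing points changes $\Gamma$ by $O(T\log N)$. Comparing the learned points with the atoms of $f$ bounds $\mathcal E$, and Lemma 1(a) gives (i).

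For the lower bound $T$, we add to $k_0$ a weak signal made of tightly clustered atoms. Fitting it requires an inducing point near each atom. We prove that such a cluster costs $cT$ in the penalty, so the maximizer does not form it. See Appendices B–D. ∎

### 4.3 Consequences

#### 4.3.1 Tuning Parameter $\alpha$

As $\alpha$ increases, $d$ decreases while $T$ and $S$ increase. Balancing them gives the optimal order.

**Corollary 4.** *In the setting of Theorem 3(ii), let $\gamma_0=1/\min\{\rho+3,\ 2\rho^2-\rho+1\}$. Up to logarithms, the worst-case risk is*

- *$N^{-\rho/(\rho+1)}$ for each fixed $\alpha<1$;*
- *$N^{-1/2}$ for $\alpha=1$;*
- *$N^{-1+\gamma_0}$ for $1-\alpha^*=N^{-(1-(\rho+1)\gamma_0)/2}$, and no $\alpha$ does better.*

Because $1<\rho<3$, we have $\gamma_0<1/(2\rho)$. So $\alpha^*$ beats Proposition 2 by a power of $N$. By Theorem 3(iii), no such gain is possible when $\nu\ge D$.

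The table lists the exponent $r$ in the risk $N^{-r}$.

| $(D,\nu)$ | $\alpha=0$ | $\alpha=1$ | any exact GP | $\alpha^*$ | $1-\alpha^*$ |
|---|---|---|---|---|---|
| $(1,1/2)$ | $2/3$ | $1/2$ | $\le3/4$ | $4/5$ | $N^{-1/5}$ |
| $(2,1/2)$ | $3/5$ | $1/2$ | $\le2/3$ | $3/4$ | $N^{-3/16}$ |
| $(2,3/2)$ | $5/7$ | $1/2$ | $\le4/5$ | $9/11$ | $N^{-2/11}$ |

In this model a fixed order such as $\alpha=1/2$ does not improve the exponent. The order must drift slowly toward one.

#### 4.3.2 Infinite-dimensional Classes

The U-shape also appears on the whole class $\mathcal F$.

**Theorem 5.** *Let $\nu<D/2$ and $M=\lceil N^{1/(4\rho)}\rceil$. There are $a,\eta>0$ such that $1-\alpha=N^{-a}$ gives*

$$
\sup_{f\in\mathcal F}\mathcal R(\hat g_\alpha,f)\le CN^{-1+1/(2\rho)-\eta}.
$$

*On the torus, with the same $M$, the worst-case risk at $\alpha=1$ is at least $cN^{-1/2}$. At $\alpha=0$ it is at least $N^{-\rho/(\rho+1)}$ up to logarithms.*

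*Proof outline.* Repeat the proof of Theorem 3(i) with an $M$-term approximation of $f$. See Appendices C and D. ∎

With more inducing points, the gain covers all $\nu<D$ and reaches the endpoint $\alpha=1$. Fix an integer $p\ge1$, and let $\mathcal L^*(M)$ be the maximized bound with budget $M$. Given $m$, choose the budget $\hat M\in[m,2m]$ that minimizes $\mathcal L^*(M+p)-\mathcal L^*(M)$. Thus we stop where the bound has leveled off.

Let $\mathcal G\subset\mathcal F$ consist of the functions $f_1+\mathcal Ku$, where $\|u\|_P\le B$ and $f_1$ has at most $p$ atoms of total mass at most $B$. These are smooth functions with $p$ singularities at unknown places.

**Theorem 6.** *Use the budget $\hat M$ and any order with $(1-\alpha)^2N=o(m^{\rho+1})$. In particular, $\alpha=1$ is allowed.*

*(i) Let $\nu<D$, $\gamma_1=1/\min\{1+5\rho/3,\ 2\rho^2-\rho+1\}$ and $m=\lceil N^{\gamma_1}\rceil$. Then $\gamma_1<1/(2\rho)$, and*

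$$
\sup_{f\in\mathcal F}\mathcal R(\hat g_\alpha,f)\le CN^{-1+\gamma_1}\log N .
$$

*(ii) Let $D/4\le\nu\le D/2$ and $m=\lceil N^{1/(2\rho+1)}\rceil$. Then*

$$
\sup_{f\in\mathcal G}\mathcal R(\hat g_\alpha,f)\le CN^{-2\rho/(2\rho+1)}\log N .
$$

*Proof outline.* At $\hat M$, no additional point improves the bound by more than $CT$. This forces the inducing points to fill the domain, and it controls the last term of Lemma 1(b). See Appendix E. ∎

Part (ii) is minimax optimal up to the logarithm. Indeed, $\mathcal G$ contains a translate of $\{\mathcal Ku:\|u\|_P\le c\}$, whose minimax risk under (K2) has order $N^{-2\rho/(2\rho+1)}$ (Blanchard and Mücke, 2018). Since $\mathcal G\supset\mathcal F_1$, every exact GP is polynomially slower.

For the exponential kernel on $[0,1]$, part (i) gives $N^{-10/13}\log N$ for functions whose derivative has bounded variation. This lies between the linear rate $N^{-3/4}$ and the minimax rate $N^{-4/5}$.

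## 5. Related Work

Three lines of research are closest to ours.

**First**, there is the theory of variational GPs. Burt et al. (2019, 2020) bound the divergence from the exact posterior. Nieman et al. (2022) obtain its contraction rates, and Nieman and Szabó (2025) add hyperparameter selection with spectral inducing variables. In these works the inducing variables are chosen without the responses, given the hyperparameters. Zhang and Gao (2020) observed that a truncated variational family can improve on a mistuned Gaussian prior. That estimator is still linear, so it cannot cross the barrier of Proposition 2. The Rényi bound itself originates with Li and Turner (2016). Rainforth et al. (2018) questioned tighter bounds on the different ground of gradient noise.

**Second**, there are limits on exact inference. Linear estimators are suboptimal for inhomogeneous functions (Donoho and Johnstone, 1998), and so are GP priors (Giordano et al., 2022; Agapiou and Wang, 2024). Proposition 2 is an instance of this principle, using the eigenvalue bound of Opper and Vivarelli (1999). Our rate at $\alpha=0$ reflects the undersmoothing by marginal likelihood found by Wahba (1985).

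**Third**, nonlinear methods such as locally adaptive splines attain the minimax rates (Mammen and van de Geer, 1997). They do so by changing the penalty or the prior. To our knowledge, it was not known that optimizing a variational bound for an unchanged GP prior crosses the linear barrier, nor how the risk depends on $\alpha$. Our proofs borrow Maurey's sampling argument (Pisier, 1981) and the ridge regression view of sparse GPs (Wild et al., 2021).

## 6. Conclusion

We have determined how the tightness of the Rényi bound affects generalization. An intermediate order can be polynomially better than both of the usual objectives, and better than every exact GP.

Our results concern worst-case risk, global maximizers and a fixed lengthscale. They require the signal to be bounded away from zero in $L^2(P)$, and the matching lower bounds are proved on the torus. We do not know whether the exponent in Theorem 6(i) is sharp, or whether gradient ascent attains these rates.

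# Appendix

Constants may depend on $k$, $P$ and $B$, and on $M$ and $p$ where these are fixed. Throughout, $N$ is large. Put $\lambda_0=dT$ and $L=C_1M\log N$ for a large constant $C_1$. The definitions give

$$
bT\le1\ \ (\text{with equality if }d>M),\qquad N=d^{\rho+1}T^2,\qquad S=\lambda_0(\lambda_0/N)^{1-1/\rho}.
$$

We always have $M\log N\le\lambda_0$ in the applications below. This implies $T\ge1$, $d\le N^{1/(\rho+1)}$ and $\lambda_0\le\sqrt N$.

## A. Two High-probability Events

**The inputs.** With probability at least $1-N^{-11}$, every $h\in\mathcal H$ satisfies

$$
\tfrac12(N\|h\|_P^2+\|h\|^2)\le\|h\|_{(1)}^2\le\tfrac32(N\|h\|_P^2+\|h\|^2). \tag{3}
$$

To prove this we use the operator Bernstein inequality (Minsker, 2017). If $Y_i$ are independent positive operators with $\|Y_i\|\le u$, and $W=\sum\mathbb EY_i$ has $1/2\le\|W\|\le1$, then

$$
\mathbb P\big(\|\textstyle\sum Y_i-W\|>1/2\big)\le C\operatorname{tr}(W)\,e^{-c/u}.
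$$

Take $Y_i=v_i\otimes v_i$, where $v_i=(N\Sigma+I)^{-1/2}k_{x_i}$ and $\Sigma=\int k_x\otimes k_x\,dP$. By (K1), we may take $u=CN^{1/\rho-1}$. This proves (3).

On this event, for $s\ge1$,

$$
\|h\|_\infty^2\le w(s)\|h\|_{(s)}^2,\qquad w(s)=CN^{-1}(N/s)^{1/\rho}, \tag{4}
$$

$$
\operatorname{tr}K(K+sI)^{-1}+\log\det(I+K/s)\le C(N/s)^{1/\rho}, \tag{5}
$$

$$
\kappa_j(K)\ge cNj^{-\rho}\quad\text{for }j\le cN^{1/\rho}, \tag{6}
$$

where $\kappa_j(K)$ is the $j$th largest eigenvalue.

Inequality (4) combines (K1) and (3). The $i$th diagonal entry of $K(K+sI)^{-1}$ equals $\sup_hh(x_i)^2/\|h\|_{(s)}^2$, which bounds the trace in (5). Integrating that bound against $ds/s$ bounds the log-determinant. Finally, (6) follows from (3), (K2) and the min–max principle.

**The noise.** Fix $f$ and the inputs. With probability at least $1-N^{-11}$, we have $\big||\epsilon|^2-N\big|\le\sqrt{NL}$ and, for all $\tau\in[0,1]$ and $|Z|\le M$,

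$$
|\epsilon^\top H\epsilon-\operatorname{tr}H|\le\sqrt{L\operatorname{tr}H}+L,\qquad |\epsilon^\top Af_X|\le\sqrt L\,(|Af_X|+1), \tag{7}
$$

$$
|H\epsilon-Af_X|\ge(\operatorname{tr}H^2)^{1/2}-\sqrt L, \tag{8}
$$

$$
|\epsilon^\top g_X|\le\sqrt L\,\|g\|_X . \tag{9}
$$

In (9), $g$ ranges over the functions $\pi_Z^\perp f$ and the $O(M)$ deterministic test functions of Appendix D.

For fixed $(\tau,Z)$, these are Gaussian concentration bounds for quadratic forms, linear forms and Lipschitz functions. Take a union bound over the $N^{O(M)}$ sets $Z$ and a grid of mesh $N^{-4}$ in $\tau$. The estimate $\|A(\tau)-A(\tau')\|\le CN|\tau-\tau'|$ extends the bounds to all $\tau$.

We work on the intersection $\Omega$ of the two events. By (2), $\|\hat g\|\le|y|$. Hence the complement of $\Omega$ contributes $O(N^{-4})$ to any risk. On $\Omega$ we have $N\|h\|_P^2\le2\|h\|_{(\lambda)}^2$, so it suffices to bound $\|h\|_{(\lambda)}$.

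## B. The Learned Amplitude

**Lemma 7.** *Let $f\in\mathcal F$. Every $(\tau,Z)$ with $|Z|\le M$ has $N/2\le F\le CN$ and $J\ge-C\lambda_0$. If $J\le C_0\lambda_0$, then, with constants depending on $C_0$, we have $\lambda\asymp\lambda_0$, and $h=\hat g-f$ satisfies*

$$
\epsilon^\top h_X\le\tfrac18\|h\|_X^2+C(d+L),\qquad U(h)\le\tfrac14\|h\|_{(\lambda)}^2+C(d+L+S). \tag{10}
$$

*Proof.* Put $\Delta=(Nb\tau)^{1/\rho}$. Since $G=b\tau K+\alpha\tau Q$, interlacing together with (5) and (6) gives

$$
\operatorname{tr}H\le M+C\Delta=o(N),\qquad \operatorname{tr}H^2\ge c\Delta-1. \tag{11}
$$

Expand $F$ and apply (7). For any fixed $\eta>0$,

$$
F\ge|\epsilon|^2-(1+\eta)\operatorname{tr}H-C_\eta L+\tfrac12f_X^\top Af_X .
$$

Together with $F\le|y|^2$, this gives the bounds on $F$. The inequality $\log(1-s+t)\ge\log(1-s)+\log(1+t)$, valid for $0\le s<1$ and $t\geq0$, then gives

$$
N\log(F/|\epsilon|^2)\ge-(1+2\eta)\operatorname{tr}H-C_\eta L+c\,f_X^\top Af_X .
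$$

Also $\log\det(I+G)\ge\operatorname{tr}H+\frac12\operatorname{tr}H^2$. Taking $\eta$ small and using (11), we obtain

$$
J\ge c\Delta+c\,f_X^\top Af_X+\alpha\Gamma_0-CL .
$$

In particular $J\ge-C\lambda_0$. Now suppose $J\le C_0\lambda_0$, so that each of the three nonnegative terms is $O(\lambda_0)$.

*Upper bound on $\lambda$.* By (3), $\|f\|_X^2\ge cN$. Hence $f_X^\top Af_X\ge cN/(1+CN\tau)\ge c\min\{N,\lambda\}$, and so $\lambda\le C\lambda_0$.

*Lower bound on $\lambda$.* If $\alpha\le1/2$, then $T\le2$. Thus $\Delta\le Cd$, which gives $\lambda\ge c\lambda_0$.

If $\alpha>1/2$, interlacing and (6) show that $R$ has $\lceil d\rceil$ eigenvalues of size at least $cNd^{-\rho}=c\lambda_0T$. The function $b^{-1}\log(1+bt)$ decreases in $b$, and $b\le1/T$. Therefore $\Gamma_0\ge dT\log(1+c\lambda_0/\lambda)$, and again $\lambda\ge c\lambda_0$.

*Proof of (10).* We now have $\operatorname{tr}H\le Cd$, so $|H\epsilon|^2\le\epsilon^\top H\epsilon\le C(d+L)$. Since $h_X=H\epsilon-Af_X$, (7) gives

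$$
\epsilon^\top h_X\le\epsilon^\top H\epsilon+\sqrt L\,(\|h\|_X+|H\epsilon|+1).
$$

This yields the first inequality. For the second, (4) gives

$$
\lambda|\langle f,h\rangle|\le\lambda B\|h\|_\infty\le C\sqrt S\,\|h\|_{(\lambda)}. \qquad ∎
$$

By Lemma 1(a), whenever $J\le C_0\lambda_0$,

$$
\|h\|_{(\lambda)}^2\le2\mathcal E+C(d+L+S). \tag{12}
$$

The bounds on $F$ also let us convert differences of $N\log F$ into differences of $F$, losing only a constant factor.

Substituting $g=\pi_Zf$ and $g=f$ in (2), and using (9), gives

$$
\mathcal E(\tau,Z)\le\min\Big\{2\|\pi_Z^\perp f\|_X^2+L,\ \frac\lambda b\|\pi_Z^\perp f\|^2\Big\}. \tag{13}
$$

Moreover, (1) gives

$$
J(1/\lambda_0,Z)\le C(\lambda_0+\mathcal E_++\Gamma_0). \tag{14}
$$

So Lemma 7 applies to the minimizer of $J$ as soon as one set $Z$ has $\mathcal E\le C\lambda_0$ and $\Gamma_0\le C\lambda_0$ at $\lambda=\lambda_0$.

**Lemma 8.** *For $f\in\mathcal F$ and $4\le m\le N^{1/\rho}$, there is a set $Z\ni0$ with $|Z|\le m$ such that*

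$$
\operatorname{tr}R\le CNm^{1-\rho},\qquad \|\pi_Z^\perp f\|^2\le Cm^{-\rho},\qquad \|\pi_Z^\perp f\|_X^2\le C(Nm^{-2\rho}+1).
$$

*Proof.* Choose $Z_0\ni0$ with at most $m/2$ points, coming within $Cm^{-1/D}$ of every point. By (K3) and (K1), any $h$ vanishing on $Z_0$ satisfies $\|h\|_\infty^2\le Cm^{1-\rho}\|h\|^2$. Hence $\|\pi_{Z_0}^\perp k_z\|^2\le Cm^{1-\rho}$ for all $z$, which bounds the trace.

Draw $\lfloor m/2\rfloor$ independent points from $|\mu|/\|\mu\|_{TV}$ and form the unbiased signed average $f'$ of their kernel functions. Then $\mathbb E\|\pi_{Z_0}^\perp(f-f')\|^2\le Cm^{-\rho}$. Round the points of a realization attaining this bound and add them to $Z_0$. The last claim follows from (K3) and (3). ∎

## C. Upper Bounds in Theorems 3 and 5

Define

$$
\chi(t)=b^{-1}\log(1+b\tau t),\qquad \Lambda_n=\sum_{j>n}\chi(\kappa_j(K)).
$$

By interlacing, $\Lambda_M\le\Gamma_0\le\Lambda_0$ for every $|Z|\le M$.

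Suppose that $M$ is fixed or that $d>M$, and let $\lambda\asymp\lambda_0$. Then

$$
\Lambda_0\le C\lambda_0,\qquad \Lambda_0-\Lambda_M\le M\chi(CN)\le CMT\log N .
$$

When $d>M$, these follow from (5) and $T=1/b$. When $d=M$ is fixed, they follow from $\chi(t)\le\tau t$ and $\tau N\asymp T$.

Let $(\hat\tau,\hat Z)$ minimize $J$, and suppose Lemma 7 applies to it. By (1), the penalties of any two sets at $\hat\tau$ differ by at most $CMT\log N$. Optimality of $\hat Z$ therefore gives

$$
\mathcal E(\hat\tau,\hat Z)\le\mathcal E(\hat\tau,Z')+CMT\log N\qquad\text{for all }|Z'|\le M. \tag{15}
$$

**Proof of Theorem 3(i).** Let $Z'$ consist of the rounded atoms of $f$. Then $\|\pi_{Z'}^\perp f\|\le BN^{-2}$, so (13) gives $\mathcal E(\tau,Z')\le CL$ for every $\tau>0$. By (14), Lemma 7 applies to the minimizer. Combining (12) and (15),

$$
\|h\|_{(\lambda)}^2\le C(d+T\log N+S). \tag{16}
$$

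This proves the claim. ∎

**Proof of the upper bound in Theorem 5.** Suppose $d>M$ and $T\le M^\rho$. Take $Z'$ from Lemma 8 with $m=M$. By (13), $\mathcal E(\tau,Z')\le C\lambda TM^{-\rho}$, so Lemma 7 applies again. We obtain

$$
N\mathcal R(\hat g_\alpha,f)\le C(d+MT\log N+S+dT^2M^{-\rho}).
$$

First take $b=N^{-a_0}$ with $a_0=(\rho-1)/(4\rho)$. Then $d=N^{1/(2\rho)}$, and

$$
MT\asymp dT^2M^{-\rho}\asymp N^{1/4},\qquad S=d^{\,1-(\rho-1)(1-1/(2\rho))}.
$$

Because $1<\rho<2$, all three are polynomially smaller than $d$. The two side conditions also hold with polynomial slack. Any $a$ slightly larger than $a_0$ reduces $d$ by a power of $N$ and preserves these strict inequalities. ∎

## D. Lower Bounds in Theorems 3 and 5

Here $\mathcal X=\mathbb T^D$. Until the last proof, $M$ is fixed.

Let $q=\lceil D\rho\rceil$. Consider $u=\sum_{j\le M}c_jk_{z_j}$, whose nodes are $\delta$-separated and lie within $3M\delta<1/4$ of the origin. Call $u$ *balanced* if $\sum c_j\,\mathsf p(z_j)=0$ for all polynomials $\mathsf p$ of degree at most $q$. A balanced $u$ satisfies

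$$
\|u\|^2\asymp|c|^2\delta^{2\nu},\qquad \|u\|_\infty\le C|c|\delta^{2\nu},\qquad \|u\|_P^2\le C|c|^2\delta^{4\nu+D}. \tag{17}
$$

Indeed, Taylor's theorem gives $|\sum c_je^{-2\pi i\omega\cdot z_j}|\le C|c|\min\{1,\delta|\omega|\}^{q+1}$. Summing over $\omega$ yields the three upper bounds. The lower bound follows by testing against a bump at the largest coefficient and using (K4).

For $M\ge q+2$, a balanced example is

$$
\psi_\delta=\sum_{j=0}^{M-1}(-1)^j\binom{M-1}{j}k_{(3j\delta,0,\dots,0)} .
$$

**Lemma 9 (clusters are expensive).** *There is $M_0$ such that the following holds for fixed $M\ge M_0$ and $\lambda\asymp\lambda_0$. Let $\delta=\zeta d^{-1/D}$, with $\zeta$ a small constant. There is a set $Z'\ni0$, $|Z'|\le M$, such that*

$$
\Gamma_0(Z)-\Gamma_0(Z')\ge c_1T-C
$$

*for every $\delta$-separated set $Z$ of $M$ points within $3M\delta$ of the origin.*

*Proof.* Let $n$ be the dimension of the space of polynomials of degree at most $q$. It does not depend on $M$.

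*A cluster is no better than $n$ features.* The balanced elements form a subspace of $V_Z$ of codimension at most $n$. Split $Q=Q_0+Q_1$ along this subspace and its orthogonal complement in $V_Z$, so that $Q_1$ has rank at most $n$.

By (17) and (3), a balanced unit vector has $\|u\|_X^2\le C(N\delta^{D\rho}+1)$. Summing over an orthonormal basis gives $\tau\operatorname{tr}Q_0\le C\zeta^{D\rho}T+C$. Since $R+Q_0=K-Q_1$, interlacing gives

$$
\Gamma_0(Z)\ge\Lambda_n-\tau\operatorname{tr}Q_0\ge\Lambda_n-C\zeta^{D\rho}T-C .
$$

It remains to find $Z'$ with $\Gamma_0(Z')\le\Lambda_n-cT$, and then to take $\zeta$ small. Put $s=b\tau$ and $t=sN$.

*Large $t$.* Fix $m_0$ with $m_0(1-1/\rho)>n$. Let $Z'\ni0$ consist of $m_0$ grid points separated by a fixed distance. With $\Sigma_X=\sum_ik_{x_i}\otimes k_{x_i}$, the Schur complement formula gives

$$
b\big(\Lambda_0-\Gamma_0(Z')\big)=-\log\det\Big(\pi_{Z'}(I+s\Sigma_X)^{-1}\big|_{V_{Z'}}\Big).
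$$

A unit vector $u\in V_{Z'}$ has bounded coefficients, by (K4). Hence (4) gives

$$
\langle u,(I+s\Sigma_X)^{-1}u\rangle\le Cs^{-1}w(1/s)=Ct^{1/\rho-1}.
$$

It follows that

$$
b\big(\Lambda_n-\Gamma_0(Z')\big)\ge m_0\log(ct^{1-1/\rho})-n\log(1+Ct).
$$

The right side is at least one for $t\ge t_0$, where $t_0$ does not depend on $M$. The gap is then at least $1/b\ge T$.

*Small $t$.* If $t<t_0$, then (6) gives $\Lambda_n\ge\chi(\kappa_{n+1}(K))\ge c\tau N$, with $c$ independent of $M$. Lemma 8 provides $Z'\ni0$ with $\Gamma_0(Z')\le C\tau NM^{1-\rho}$, where $C$ is also independent of $M$. For $M\ge M_0$, the gap is at least $c\tau N/2\ge c'T$. ∎

**Proof of Theorem 3(ii) and (iii).** For $f\in\mathcal F_M$, write $h=\hat g_\alpha-f$ and $Y=N\|h\|_P^2$. From (16) we have $\|h\|^2\le C\log N$. By (3), therefore,

$$
\|h\|_X^2\le C(Y+\log N). \tag{18}
$$

For $\theta\in(0,1]$, apply (K1) with $t=\theta\lambda/N$:

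$$
\lambda^2\|h\|_\infty^2\le C\theta^{1-1/\rho}S\,(Y/\theta+\lambda\|h\|^2).
$$

Combining this with Lemma 1(a) and the first inequality in (10) gives

$$
\mathcal E(\hat\tau,\hat Z)\ge-Y/\theta-C(d+L+\theta^{1-1/\rho}S). \tag{19}
$$

We now bound $Y$ from below in three ways. Note that $\max\{d,T\}\ge N^{1/(\rho+3)}$.

*Variance.* If $d>M$, then $\Delta\asymp d$. Thus (8), (11) and (18) give, for every $f\in\mathcal F_M$,

$$
Y\ge cd-C\log N. \tag{20}
$$

This is trivial when $d=M$.

*Shrinkage.* Suppose $S\ge C_2(d+T\log N)$ for a large constant $C_2$. Take $f=k_0$ and $\delta=(\lambda_0/N)^{1/(D\rho)}$, so that $\lambda_0\delta^{2\nu}=S$.

By (17) and the identity $\|\psi_\delta\|^2=\sum c_j\psi_\delta(z_j)$, some node has $|\psi_\delta(z_j)|\ge c\delta^{2\nu}$. Translate that node to the origin, and call the result $\psi$. Then

$$
\lambda|\psi(0)|\ge cS,\qquad \|\psi\|_{(\lambda)}^2\le CS .
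$$

Let $Z'$ consist of the rounded nodes. Substitute $g=k_0+t\pi_{Z'}\psi$ in (2), with $t$ a small constant of sign opposite to $\psi(0)$. Rounding changes the value by $O(1)$, so

$$
\mathcal E(\hat\tau,Z')\le t^2\|\psi\|_{(\lambda)}^2-2tU(\psi)+C\le-cS+CL .
$$

By (15), $\mathcal E(\hat\tau,\hat Z)\le-cS/2$. Taking $\theta$ to be a small constant in (19) gives $Y\ge cS$.

*Price.* Suppose $S<C_2(d+T\log N)$ and $T>C_3d$, for a large constant $C_3$. Put $T'=\min\{T,Nd^{1-2\rho}\}$, take $\delta$ from Lemma 9, and set

$$
f=k_0+a\psi_\delta,\qquad a^2N\delta^{4\nu+D}=\eta T',\qquad a>0 .
$$

Since $a^2\le C\eta$, we have $f\in\mathcal F_M$ for a small constant $\eta$. Every atom of $f$ has a coefficient of modulus at least $a$. Consider the $M$ disjoint balls of radius $\delta$ around these atoms.

First suppose that each ball contains an inducing point. Then $\hat Z$ is a cluster as in Lemma 9. Substitute $g=k_0$ in (2) for the set $Z'$ of that lemma. By (17) and (9),

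$$
\mathcal E(\hat\tau,Z')\le2\|a\psi_\delta\|_X^2+L+2\lambda a|\psi_\delta(0)|\le C\eta T+C(d+L).
$$

Here we used $\lambda a\delta^{2\nu}\le C\sqrt{\eta T'}\,d^{1-\rho/2}$. Optimality of $\hat Z$, together with Lemma 9, (1) and (19), gives

$$
c_1T\le C\big(\eta T+d+L+\theta^{1-1/\rho}S+Y/\theta\big).
$$

Choose $\eta$ small, $C_3$ large, and $\theta=c(\log N)^{-\rho/(\rho-1)}$ with $c$ small. Since $L=o(T)$ and $S\le2C_2T\log N$, this forces $Y\ge c\theta T$.

Otherwise, some ball contains no inducing point. Let $\varphi$ be its bump. Then $\varphi\perp V_{\hat Z}$, so

$$
|\langle f,\varphi\rangle|\ge a,\qquad \langle\hat g,\varphi\rangle=b\tau\,(\epsilon-h_X)^\top\varphi_X .
$$

Parseval's identity and (K4) give

$$
|\langle h,\varphi\rangle|\le C\|h\|_P\|\varphi\|_{W^{D\rho}}\le C\delta^{-2\nu-D/2}\|h\|_P .
$$

Also $\|\varphi\|_X^2\le CN\delta^D$ by (3), and $b\tau N\delta^{D\rho}\le C$. Multiply the inequality $a\le|\langle h,\varphi\rangle|+|\langle\hat g,\varphi\rangle|$ by $\sqrt N\delta^{2\nu+D/2}$ to get

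$$
\sqrt{\eta T'}\le C\big(\sqrt Y+\|h\|_X+\sqrt L\big).
$$

By (18), in either case,

$$
Y\ge c\theta T'-C\log N. \tag{21}
$$

*Combining the bounds.* If $S\ge C_2(d+T\log N)$, the shrinkage bound gives $Y\ge c(d+T+S)$. If not, and $T\le C_3d$, then $d+T+S\le Cd\log N$ and (20) applies.

In the remaining case, $d+T+S\le CT\log N$. For $\rho<3$ we have $Nd^{1-2\rho}\ge T^2/d\ge T$. Thus $T'=T$, and (21) completes the proof of (ii).

For $\rho\ge3$, both $d+T$ and $d+Nd^{1-2\rho}$ are at least $N^{1/(2\rho)}$. The first two cases then give (iii) directly, and the third gives it on combining (20) and (21).

In each case $f$ is deterministic and the bound holds on $\Omega$, so it passes to the expected risk. ∎

**Proof of the lower bounds in Theorem 5.** At $\alpha=0$ the inducing points play no role, so Theorem 3(ii) applies.

At $\alpha=1$, take a regular grid of $n\asymp M$ points $z_j$, with $n\ge2M$ and containing the origin. Put $f=k_0+n^{-1}\sum k_{z_j}$. Surround the points by disjoint balls of radius $\delta\asymp M^{-1/D}$. At least half of the balls contain no inducing point. Let $\varphi$ be the sum of their bumps.

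Since $\hat g_1\in V_{\hat Z}$, we have $\langle f-\hat g_1,\varphi\rangle\ge1/2$. Disjointness of the supports and interpolation between integer orders give $\|\varphi\|_{W^{D\rho}}^2\le CM^{2\rho}$. By Parseval's identity,

$$
\|f-\hat g_1\|_P^2\ge cM^{-2\rho}\ge cN^{-1/2}. \qquad ∎
$$

## E. Proof of Theorem 6

Apply Appendices A and B with budget $3m$. Then $d=3m$, $T$ grows polynomially in $N$, and $bT=o(1)$.

In both parts $N\le m^{3\rho+1}$, so $Nm^{-2\rho}\le C\lambda_0$. The set of Lemma 8 therefore has $\mathcal E\le C\lambda_0$ and $\Gamma_0\le\tau\operatorname{tr}R\le C\lambda_0$ at $\lambda=\lambda_0$.

Let $J^*_M$ be the minimum of $J$ with budget $M$. By (14) and Lemma 7, $|J^*_M|\le C\lambda_0$ for $m\le M\le3m$. The sum of $J^*_M-J^*_{M+p}$ over $m\le M\le2m$ telescopes. Hence

$$
J^*_{\hat M}-J^*_{\hat M+p}\le C\lambda_0/m\le CT. \tag{22}
$$

Lemma 7 applies to the selected pair, which we denote by $(\tau,Z)$.

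**Adding one point.** Let $z\in\mathcal C\setminus Z$, and put $r_z=\pi_Z^\perp k_z$ and $u=r_z/\|r_z\|$. Adding $z$ replaces $R$ by $R-u_Xu_X^\top$ and $G$ by $G+\alpha\tau u_Xu_X^\top$. Set

$$
t=\alpha\tau\,u_X^\top(I+b\tau R)^{-1}u_X\ \ge\ \alpha\tau\,u_X^\top Au_X .
$$

The determinant lemma and the Sherman–Morrison formula give

$$
\Gamma-\Gamma'\ge t-\log(1+t)\ge0,\qquad F-F'\ge\frac{\alpha\tau(u_X^\top e)^2}{1+t}.
$$

By (22), each of these decreases is at most $CT$. Therefore

$$
t\le CT,\qquad (u_X^\top e)^2\le C\lambda_0T^2. \tag{23}
$$

**The inducing points fill the domain.** The ridge identity gives $\phi\in V_Z^\perp$ with

$$
\|u-\phi\|_X^2+\frac{\|\phi\|^2}{b\tau}=\frac t{\alpha\tau}\le s:=C\lambda_0T\asymp Nm^{-\rho},
$$

where $\phi=0$ if $b=0$. Thus $\|\phi\|^2\le CbT\le1/4$. It follows that

$$
(u-\phi)(z)=\langle u-\phi,r_z\rangle\ge\tfrac12\|r_z\|,\qquad \|u-\phi\|_{(s)}^2\le4s .
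$$

By (4),

$$
\|r_z\|^2\le16\,s\,w(s)\le Cm^{1-\rho}. \tag{24}
$$

Rounding extends (24) to all $z\in\mathcal X$.

**Part (i).** For grid points, $(\pi_Z^\perp\xi)(z)=\|r_z\|\,u_X^\top e$. Rounding changes this value by at most $N^{-2}\|\xi\|\le C$. So (23) and (24) give

$$
\|\pi_Z^\perp\xi\|_\infty\le Cm^{1-\rho/2}T^{3/2}+C .
$$

By Lemma 1(b) and (10),

$$
\|h\|_{(\lambda)}^2\le C\big(m\log N+m^{1-\rho/2}T^{3/2}+m^{2-\rho}T^{1/\rho}\big).
$$

The second term is $O(m)$ when $N\le m^{1+5\rho/3}$. The third is $O(m)$ when $N\le m^{2\rho^2-\rho+1}$. Both conditions hold by the choice of $\gamma_1$.

**Part (ii).** Suppose a ball of radius $\delta$ around $z$ misses $Z$. Its bump satisfies $1=\langle\varphi,r_z\rangle\le C\delta^{-\nu}\|r_z\|$. By (24), $Z$ therefore comes within $Cm^{-1/D}$ of every point.

Write $f=f_1+\mathcal Ku_0$. Let $Z'$ be $Z$ together with the rounded atoms of $f_1$, and put $g=\pi_{Z'}^\perp\mathcal Ku_0$. By (K3),

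$$
\|g\|^2=\int u_0\,g\,dP\le B\|g\|_P\le Cm^{-\rho/2}\|g\| .
$$

Hence $\|\pi_{Z'}^\perp f\|\le Cm^{-\rho/2}$. Applying (K3) again, and then (3), gives

$$
\|\pi_{Z'}^\perp f\|_X^2\le C(Nm^{-2\rho}+1)\le Cm .
$$

Adding points does not increase $\Gamma$. So (22) and (13) give

$$
\mathcal E(\tau,Z)\le\mathcal E(\tau,Z')+CT\le C(m+L+T).
$$

Finally, $T\asymp m^{\rho/2}$ and $S\asymp m^{5/2-\rho}$. Both are $O(m)$ for $3/2\le\rho\le2$. Inequality (12) completes the proof. ∎
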